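\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{When Stable Collaboration Backfires in Social Purpose Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a social purpose game each of $n$ players pays a private cost of effort and values a common benefit with an individual weight. We ask whether a stable coalition that moves first raises total effort above its Nash level. We consider smooth games with interior solutions, players of comparable size, and curvature bounds that make the coalition's problem concave. The class contains the tragedy of the commons and the quadratic abatement game. An index $\Lambda$ measures how strongly efforts crowd each other out, and we assume $1\ll\Lambda\ll n^2$.

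Without transfers, stable cooperation acts as a cap on the weights. Up to a relative error of order $1/\Lambda+\Lambda/n^2$, the players above a threshold join the coalition and then behave as if their weight were the threshold. If the weights are evenly spread and $\sqrt n\ll\Lambda\ll n^2$, \emph{every stable coalition lowers total effort} and harms every outsider. Coalitions that are stable against their marginal players exist, and under a common cost function they are stable against all players. With optimal transfers, a stable coalition whose members' weights are sufficiently dispersed raises effort instead.

In particular, in a large commons with continuously distributed weights, stable cooperation without transfers makes the over-exploitation worse.
\end{abstract}

\begin{description}
\item[Keywords:] Partial cooperation; Leadership equilibrium; Coalition stability; Paradox of cooperation; Tragedy of the commons.
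\item[JEL classification:] C72, D71, H41, Q54
\end{description}

\section{Introduction: Does stable cooperation help?}

This paper studies the social purpose games of \citet{GMM}. Player $i$ chooses an effort $x_i$ and receives $\alpha_iH(X)-g_i(x_i)$, where $X$ is total effort and the weight $\alpha_i$ says how much she values the common benefit $H$. Nash effort is too low. Gilles, Mallozzi and Messalli let one coalition move first, and call it stable if its marginal member wants to stay and the marginal outsider does not want to join. They assume that the cooperators are the players with the highest weights, and they argue that a stable coalition repairs part of the shortfall in effort. Their worked cases are a commons with identical users and a game with linear $H$.

In the first case the weights are equal, and in the second efforts do not crowd each other out. We show that when the weights differ and crowding out is substantial, their assumption on membership can be derived, while their conclusion on effort is reversed.

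The reason is simple. A leading coalition internalises the benefits of its members, but it also anticipates that outsiders will offset its effort. The two forces combine into one effective weight $\tau$, which every member uses in place of her own. One member of a large coalition has little influence on the common benefit. She therefore stays only if membership asks roughly no more of her than she would do outside, that is, only if $\tau\lesssim\alpha_i$. This must hold for the member who cares least. All members who care appreciably more then do less than they would choose to do as outsiders.

\paragraph{Stable leadership as a cap on the weights}

We prove this for the \emph{uniform} games of Definition~\ref{def:uniform}. No functional form is imposed. Solutions are interior, players are of comparable size, and curvature bounds make the coalition's problem concave. Let
\[
\Lambda=\sum_{j}\frac{\alpha_j|H''|}{g_j''}\quad\text{(evaluated at the Nash equilibrium)},\qquad \eps=\frac1\Lambda+\frac{\Lambda}{n^2},
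\]
and suppose that $\eps$ is small. Our results are the following.
\begin{enumerate}
\item A stable level of cooperation in the sense of \citet{GMM} exists. In every stable coalition the ratio of members to outsiders is of order $\Lambda/n$. The outcome is the Nash equilibrium for weights that equal $\min\{\alpha_i,\tau\}$ up to a factor $1+O(\eps)$, and $\tau$ is unique up to the same factor (Theorem~\ref{thm:cap}).
\item A stable coalition strictly lowers total effort as soon as the relative dispersion of its members' weights exceeds a constant times $\eps$. Total welfare then falls as well if $\Lambda\log(\alpha_n/\alpha_1)$ is small relative to $n$ (Theorem~\ref{thm:harm}). If the weights are evenly spread over a relative range $\theta\leqslant1$, every stable coalition lowers effort when $\sqrt{n/\theta}\ll\Lambda\ll\theta n^2$. For $1/n\ll\theta\ll1$ both bounds are sharp up to constants (Corollary~\ref{cor:spread} and Proposition~\ref{prop:sharp}).
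\item With optimal transfers, a stable coalition raises effort as soon as the variance of its members' log-weights exceeds a constant times $\eps$ (Theorem~\ref{thm:transfers}). The gain is of second order in the dispersion, whereas the loss without transfers is at least of first order.
\end{enumerate}
In the commons $\Lambda$ is of order $n$. A spread of weights of order $1/n$ is then enough to overturn the finding for identical users.

The second result covers all coalitions that are stable against every player, not only those made up of the highest ranks. We prove that such coalitions exist when the cost function is common. For arbitrary costs we prove existence only in the marginal sense. We make no claim about games with corner solutions or a non-concave coalition problem.

\paragraph{Relationship to the literature}

The stability concept is due to \citet{dAspremont}, as is the argument by which we find a stable level. For the leadership equilibrium we refer to \citet{CGL}. \citet{Barrett} found that a stable leading coalition of identical countries is large only when little can be gained. This is the \emph{paradox of cooperation}. It was analysed by \citet{DS} and extended to richer payoff structures by \citet{FFR} and \citet{DSS22}. From this work we take the idea that the stable size lies near the size at which leadership reproduces the Nash outcome. \citet{KS} show that the paradox depends on the functional form of costs. Our results say that, in the uniform class, unequal weights turn a small gain into a loss that need not be small.

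The closest work on unequal players under leadership is that of \citet{McGinty07,McGinty20}. He studies the quadratic model with transfers, and separates the effects of internalisation, cost-effectiveness and timing. \citet{FM} and \citet{DSS18} treat unequal players who move simultaneously. That transfers can exploit heterogeneity is known from this literature. We add a sign and an order of magnitude without functional forms. The sharing rule is that of \citet{EF} and \citet{Weikard}. Sorting by type appears in the price-leadership cartels of \citet{Donsimoni}.

It is also known that a given first mover can reduce provision \citep{Varian}, and that cooperation through matching can be harmful \citep{BCR}. We know of no earlier general result showing that the stability requirement itself selects harmful coalitions. Our proofs use replacement functions \citep{CH} and the familiar idea that members of a large group are not pivotal \citep{AS}.

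\paragraph{Structure of the paper}

Section 2 works through a small commons. Section 3 defines uniform games and bounds a player's incentive to cooperate. Section 4 describes the stable coalitions and their effect on effort, first without and then with transfers.

\section{A motivating case: The commons with unequal users}

User $i$ extracts $q_i>0$ from a stock of size one, and $Z=1-\sum_jq_j$ is left. Her payoff is
\[
\pi_i=\alpha_i\log Z+\log q_i .
\]
For $\alpha_i=1$ this is the social purpose form of the commons in \citet{GMM}. They find that, among eight identical users, a coalition of five is stable and raises the remainder from $1/9$ to $1/8$.

\paragraph{Nash equilibrium and leadership}

A user who acts alone extracts $Z/\alpha_i$, so $1/Z^{\mathrm{NE}}=1+\sum_i1/\alpha_i$. Let a coalition $C$ of $k$ users move first and maximise the sum of its payoffs. Put $A_C=\sum_{i\in C}\alpha_i$ and $U=1+\sum_{j\notin C}1/\alpha_j$. The outsiders' responses give $Z=(1-\sum_{i\in C}q_i)/U$, so each member extracts $1/(A_C+k)$. This equals $Z_C/\tau_C$, where
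\begin{equation}\label{eq:commons}
\tau_C=\frac{A_C}{U},\qquad \frac1{Z_C}=U+\frac{k}{\tau_C}.
\end{equation}
Each member thus acts as if her weight were $\tau_C$. Member $i$ is willing to stay if and only if $(Z_C/Z_{C\setminus i})^{1+\alpha_i}\geqslant\tau_C/\alpha_i$.

\paragraph{A stable coalition that depletes the stock}

Take four users of weight $1$ and four of weight $2$.
\begin{center}
\begin{tabular}{|l|cc|}
\hline
Coalition & $\tau_C$ & $Z_C$\\
\hline
None (Nash equilibrium) & & $1/7$\\
Three users of weight 2 & $12/11$ & $4/33$\\
Four users of weight 2 & $8/5$ & $2/15$\\
Four of weight 2 and one of weight 1 & $9/4$ & $9/56$\\
\hline
\end{tabular}
\end{center}
The coalition of the four users of weight 2 is stable. Its members stay because $(11/10)^3>4/5$, and no outsider joins because $(135/112)^2<9/4$. Yet the remainder falls from $1/7$ to $2/15$. The users who care most about the stock have combined in order to extract more of it.

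\section{Uniform social purpose games}

The player set is $N=\{1,\dots,n\}$ and the payoffs are
\[
\pi_i(x)=\alpha_iH(X)-g_i(x_i),\qquad X=\sum_{j\in N}x_j,\qquad 0<\alpha_1\leqslant\dots\leqslant\alpha_n .
\]

\begin{definition}\label{def:uniform}
Let $K\geqslant1$. The game is \textbf{$K$-uniform} if the following hold.
\begin{enumerate}
\item[(i)] \emph{Interiority.} Each $g_i$ is $C^3$ on an open interval $I_i$, with $g_i''>0$ and $g_i'(I_i)=(0,\infty)$. The function $H$ is $C^3$ on an open interval $J$, with $H''<0$ and $H'(J)=(0,\infty)$. A profile is feasible if $x_i\in I_i$ for all $i$ and $X\in J$, and some profile is feasible.
\item[(ii)] \emph{Comparability.} We have $\alpha_n\leqslant K\alpha_1$, and $g_i''(x_i)\leqslant Kg_j''(x_j)$ whenever $g_i'(x_i)=g_j'(x_j)$.
\item[(iii)] \emph{Curvature.} The indices $\gamma_i=g_i'g_i'''/(g_i'')^2$ and $\eta=H'H'''/(H'')^2$ satisfy, at all arguments,
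\[
-K\leqslant\gamma_i\leqslant2,\qquad -K\leqslant\eta\leqslant\gamma_i+1-1/K .
\]
\end{enumerate}
The \textbf{crowding-out index} is $\Lambda=\sum_j\alpha_j|H''(X^{\mathrm{NE}})|/g_j''(x_j^{\mathrm{NE}})$, and $\eps=1/\Lambda+\Lambda/n^2$.
\end{definition}

The Nash equilibrium $x^{\mathrm{NE}}$ is unique, as we check below. The $j$-th term of $\Lambda$ is the rate at which player $j$ cuts her effort when total effort rises. Multiplying $H$ by a constant, or translating its argument, does not change $K$.

\begin{example}\label{ex:class}
In the commons put $x_i=-q_i$. Then $H(X)=\log(1+X)$ and $g_i(x)=-\log(-x)$, so $\gamma_i=\eta=2$ and $\Lambda=\sum_j1/\alpha_j$.

In the quadratic abatement game, $H(X)=-(\bar X-X)^2/(2d)$ for $X<\bar X$ and $g_i(x)=s_ix^2/2$ for $x>0$. Then $\gamma_i=\eta=0$ and $\Lambda=\sum_j\alpha_j/(s_jd)$. More generally, (iii) holds for costs $s_ix^r$ with $r\geqslant2$ and damages $(\bar X-X)^{r'}$ with $r'>1$, and for exponential damages when $r>2$.

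Condition (ii) holds in these examples if the ratios of the $\alpha_i$ and of the $s_i$ are bounded. In the commons and the quadratic game one may add the boundary profiles, keeping $H$ constant beyond $\bar X$ in the latter. The coalition's objective stays concave, so the equilibria below do not change.
\end{example}

Throughout, the game is $K$-uniform. The constants in $O(\cdot)$ depend only on $K$, and $c$ denotes positive constants that depend only on $K$. We write $P\asymp Q$ if $cQ\leqslant P\leqslant O(Q)$.

\paragraph{Logarithmic coordinates}

Put $a_i=\log\alpha_i$ and, for $w\in\mathbb R$,
\[
f_i(w)=(g_i')^{-1}(e^w),\quad \phi(w)=-(H')^{-1}(e^w),\quad \psi_i(w)=e^wf_i'(w),\quad \ell_i(w)=\frac{f_i'(a_i+w)}{\phi'(w)} .
\]
So $f_i(w)$ is the effort at log marginal cost $w$, and $-\phi(w)$ is the total effort at log marginal benefit $w$. The function $\psi_i$ is the derivative of $g_i\circ f_i$. Differentiation gives
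\[
f_i'=g_i'/g_i''>0,\qquad \phi'=H'/|H''|>0,\qquad (\log f_i')'=1-\gamma_i,\qquad (\log\phi')'=1-\eta .
\]
Hence (ii) and (iii) imply
\begin{gather}
f_i'(w)\asymp f_j'(\tilde w),\quad \phi'(w)\asymp\phi'(\tilde w),\quad \ell_i(w)\asymp\ell_j(\tilde w)\qquad\text{if }|w-\tilde w|=O(1),\label{eq:comp}\\
\psi_i\text{ is non-decreasing},\qquad -(K+2)\leqslant(\log\ell_i)'\leqslant1-1/K.\label{eq:curv}
\end{gather}

Suppose that the log-weights are given by a vector $b$. By concavity, the Nash equilibria are the profiles $x_i=f_i(b_i+w)$ for which $w$ is a zero of
\[
E^b(w)=\phi(w)+\sum_{j\in N}f_j(b_j+w).
\]
This function is strictly increasing. Its limits at $\pm\infty$ have opposite signs because some profile is feasible. It therefore has a unique zero $u(b)$. Evaluating $E^{\tilde b}$ at $u(b)+z$ shows that, for $z\geqslant0$,
\begin{equation}\label{eq:mono}
b_j\leqslant\tilde b_j+z\ \text{ for all }j\quad\Longrightarrow\quad u(\tilde b)\leqslant u(b)+z .
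\end{equation}
For the true weights we write $E_0=E^a$ and $u_0=u(a)$. Note that $\Lambda=\sum_j\ell_j(u_0)$.

\subsection{Leadership equilibria}

A coalition is a set $C\subseteq N$ with at least two members. We write $k=|C|$, $m=n-k$ and $A_C=\sum_{i\in C}\alpha_i$. In a \emph{partial cooperative leadership equilibrium} (PCLE), the members choose their efforts to maximise the sum of their payoffs, anticipating the Nash equilibrium among the outsiders. Define
\[
L_C(w)=\sum_{j\notin C}\ell_j(w),\qquad T_C(w)=\log\frac{A_C}{1+L_C(w)},\qquad v_C(w)=w+T_C(w).
\]
By \eqref{eq:curv},
\begin{equation}\label{eq:slope}
-(1-1/K)\leqslant T_C'\leqslant K+2,\qquad\text{so that } v_C'\geqslant1/K .
\end{equation}

\begin{proposition}\label{prop:pcle}
Every coalition $C$ has a unique PCLE. Its log marginal benefit is the unique zero $u_C$ of the strictly increasing function
\[
E_C(w)=\phi(w)+\sum_{i\in C}f_i(v_C(w))+\sum_{j\notin C}f_j(a_j+w).
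\]
The PCLE is the Nash equilibrium of the game in which each member's weight is replaced by the \textbf{effective weight} $\tau_C=e^{t_C}$, where $t_C=T_C(u_C)$.
\end{proposition}

\begin{proof}
If the members supply $Y$ in total, the outsiders' equilibrium is determined by
\[
Y=Y_C(w):=-\phi(w)-\sum_{j\notin C}f_j(a_j+w).
\]
We have $Y_C'=-\phi'(1+L_C)<0$, and the derivative of $H(-\phi(w))$ is $-e^w\phi'(w)$. So the derivative of $A_CH$ with respect to $Y$ is $e^{v_C(w)}$. By \eqref{eq:slope} it decreases in $Y$. The coalition's objective is thus strictly concave. Its first-order conditions are $x_i=f_i(v_C(w))$ for $i\in C$, which are consistent with $Y=Y_C(w)$ exactly when $E_C(w)=0$. Since $v_C$ is an increasing bijection of $\mathbb R$, the function $E_C$ is strictly increasing and has the same limits as $E_0$. It therefore has a unique zero.
\end{proof}

The next lemma compares $t_C$ with the explicit quantity $T_C(u_0)$. By \eqref{eq:comp},
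\begin{equation}\label{eq:T0}
e^{T_C(u_0)-a_n}\asymp\frac{k}{1+m\Lambda/n}.
\end{equation}

\begin{lemma}\label{lem:anchor}
\begin{enumerate}
\item[(a)] If $t_C\leqslant a_n+O(1)$, then $T_C(u_0)\leqslant a_n+O(1)$. If $t_C\geqslant a_1-O(1)$, then $T_C(u_0)\geqslant a_1-O(1)$.
\item[(b)] If $|T_C(u_0)-a_n|=O(1)$, then $|u_C-u_0|=O(1)$ and $|t_C-a_n|=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_C\leqslant a_n+O(1)$. Then $u_0\leqslant u_C+O(1)$ by \eqref{eq:mono}. If $T_C(u_0)\leqslant a_n$, there is nothing to prove. Otherwise $E_C(u_0)>E_0(u_0)=0$, so $u_C<u_0$. Hence $|u_C-u_0|=O(1)$, and \eqref{eq:slope} gives the assertion. The second statement is symmetric.

(b) Let $|T_C(u_0)-a_i|\leqslant z$ for all $i$. Then $v_C(u_0+Kz)\geqslant a_i+u_0\geqslant v_C(u_0-Kz)$ by \eqref{eq:slope}. So $E_C(u_0+Kz)\geqslant0\geqslant E_C(u_0-Kz)$, which gives $|u_C-u_0|\leqslant Kz$. The bound on $t_C$ follows from \eqref{eq:slope}.
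\end{proof}

\subsection{The incentive to cooperate}

For $i\in C$, let $G_i(C)$ be the PCLE payoff of $i$ under $C$ minus her PCLE payoff under $C\setminus i$. As in \citet{GMM}, a single remaining member plays the Nash equilibrium.

Fix $C$ with $k\geqslant3$ and fix $i\in C$. We abbreviate
\[
u=u_C,\qquad \hat u=u_{C\setminus i},\qquad v=v_C(u),\qquad \hat v=v_{C\setminus i}(\hat u),\qquad y=a_i+\hat u .
\]
The log marginal cost of $i$ is $v$ if she stays and $y$ if she leaves. Hence
\begin{equation}\label{eq:G}
G_i(C)=B-\int_y^v\psi_i,\qquad B=\int_u^{\hat u}e^{a_i+w}\phi'(w)\,dw=\int_u^{\hat u}\frac{\psi_i(a_i+w)}{\ell_i(w)}\,dw .
\end{equation}
When $i$ leaves, the total effort of the players in $C$ falls by $\Delta=Y_C(u)-Y_C(\hat u)$, that is,
\begin{equation}\label{eq:Delta}
\Delta=\int_u^{\hat u}\phi'(1+L_C)=\sum_{j\in C\setminus i}\big[f_j(v)-f_j(\hat v)\big]+\big[f_i(v)-f_i(y)\big].
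\end{equation}
By the mean value theorem for integrals, there is a $\xi$ between $u$ and $\hat u$ with
\begin{equation}\label{eq:beta}
B=\beta\Delta,\qquad \beta=\frac{e^{a_i+\xi}}{1+L_C(\xi)}=\frac{\alpha_i}{A_C}\,e^{v_C(\xi)} .
\end{equation}
Finally, put
\begin{equation}\label{eq:delta}
\delta(w)=v_C(w)-v_{C\setminus i}(w)=\log\frac{A_C}{A_{C\setminus i}}+\log\Big(1+\frac{\ell_i(w)}{1+L_C(w)}\Big)>0 .
\end{equation}
If $C\neq N$, then $\delta(w)=O(1/k+1/m)$ for all $w$, by \eqref{eq:comp}.

A player who is asked to act on less than her own weight always wants to be a member.

\begin{lemma}\label{lem:join}
Let $k\geqslant3$ and $G_i(C)\leqslant0$. Then $t_C\geqslant a_i$ and $t_{C\setminus i}\geqslant a_i-\delta(\hat u)$.
\end{lemma}

\begin{proof}
Suppose that $u>\hat u$. Then $\Delta<0$ and $v>v_C(\hat u)>\hat v$. By \eqref{eq:Delta}, $v<y$ and $|\Delta|<\int_v^yf_i'$. Since $\beta\leqslant e^v$, we get $|B|<\int_v^y\psi_i$. So $G_i(C)>0$, a contradiction.

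Hence $u\leqslant\hat u$ and $B\geqslant0$, and \eqref{eq:G} forces $v\geqslant y$. Thus $t_C=v-u\geqslant a_i$. Moreover $y\leqslant v\leqslant v_C(\hat u)=\hat v+\delta(\hat u)$. Subtracting $\hat u$ gives the second bound.
\end{proof}

The converse holds approximately, and it is the main estimate of the paper. It needs a global argument, because a priori $\tau_C/\alpha_i$ may be of order $k$.

\begin{lemma}\label{lem:stay}
There is a $k_0$, depending only on $K$, such that $G_i(C)\geqslant0$ implies:
\begin{enumerate}
\item[(a)] $t_C\leqslant a_i+O(1/k+1/m)$, if $C\neq N$;
\item[(b)] $t_{N\setminus i}\leqslant a_i+O(1)$, if $C=N$ and $n\geqslant k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k<k_0$, assertion (a) follows from $t_C\leqslant\log A_C\leqslant a_i+\log(Kk_0)$. It is also trivial if $t_C\leqslant a_i$, while $t_N=\log A_N>a_i$. So assume $k\geqslant k_0$ and $t_C>a_i$, and write $\delta=\delta(u)$.

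\medskip\noindent\textbf{Claim A:} \emph{We have $u<\hat u\leqslant u+K\delta$ and $v-\delta\leqslant\hat v<v$.}

\smallskip
Both $v_{C\setminus i}(u)$ and $a_i+u$ are smaller than $v$. So $E_{C\setminus i}(u)<E_C(u)=0$, and $\hat u>u$. Thus $\Delta>0$, and $\beta\leqslant e^y$ by \eqref{eq:beta}. If $\hat v\geqslant v$, then \eqref{eq:Delta} gives $0<\Delta\leqslant\int_y^vf_i'$. It follows that $B<\int_y^v\psi_i$, contrary to $G_i(C)\geqslant0$. Hence $\hat v<v$. By \eqref{eq:slope}, $\hat v\geqslant v-\delta+(\hat u-u)/K$, which gives the other two inequalities.

\medskip\noindent\textbf{Claim B:} \emph{We have $v-y\leqslant O(\min\{\delta,1\})$.}

\smallskip
We may assume $v>y$. Suppose first that $\delta\leqslant1$. By Claim A, \eqref{eq:slope} and \eqref{eq:beta}, $\beta=O(e^v/k)$. By Claim A and \eqref{eq:comp}, the sum over $C\setminus i$ in \eqref{eq:Delta} is $O(k\delta f_i'(v))$. So $G_i(C)\geqslant0$ yields
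\[
\int_y^v(e^w-\beta)f_i'(w)\,dw\leqslant O(\delta)\,\psi_i(v).
\]
The integrand is non-negative, because $\beta\leqslant e^y$. For large $k_0$ it is at least $c\,\psi_i(v)$ wherever $v-1\leqslant w\leqslant v$. Hence $\min\{v-y,1\}=O(\delta)$. So there is a $\delta_0\in(0,1]$, depending only on $K$, such that the claim holds whenever $\delta\leqslant\delta_0$.

Now let $\delta>\delta_0$. Enlarge $k_0$ so that $\log(A_C/A_{C\setminus i})\leqslant\delta_0/2$. Then \eqref{eq:delta} gives $\log(1+\ell_i(w))\geqslant\delta(w)-\delta_0/2$. In particular $\ell_i(u)\geqslant\delta_0/2$. For $w\in[u,\hat u]$ we have $v_{C\setminus i}(w)\leqslant\hat v<v$, so
\[
\delta(w)>v_C(w)-v_C(u)\geqslant(w-u)/K .
\]
Use this bound for $w\geqslant u+K$, and use \eqref{eq:comp} for $w\leqslant u+K$. We obtain $\ell_i(w)\geqslant c\,e^{(w-u)/K}$ on $[u,\hat u]$. Since $\psi_i$ is non-decreasing, \eqref{eq:G} gives
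\[
(v-y)\,\psi_i(y)\leqslant\int_y^v\psi_i\leqslant B\leqslant\psi_i(y)\int_u^{\hat u}\frac{dw}{\ell_i(w)}=O(\psi_i(y)).
\]
This proves Claim B.

\medskip
By the two claims, $t_C=a_i+(v-y)+(\hat u-u)\leqslant a_i+O(\delta)$, which gives (a). Also $t_{C\setminus i}=\hat v-\hat u<a_i+(v-y)\leqslant a_i+O(1)$, which gives (b).
\end{proof}

\section{Stable collaboration and its consequences}

\begin{definition}
A coalition $C$ is \textbf{stable} if $G_i(C)\geqslant0$ for all $i\in C$ and $G_j(C\cup j)\leqslant0$ for all $j\notin C$. It is \textbf{marginally stable} if the first inequality holds for some member of lowest weight and, unless $C=N$, the second holds for some outsider of highest weight.
\end{definition}

Let $C_k=\{n-k+1,\dots,n\}$. \citet{GMM} call the level $k$ stable if the two inequalities hold for $C_k$ and the players $n-k+1$ and $n-k$. Their stable levels and all stable coalitions are therefore marginally stable.

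In this section $M$ is a sufficiently large constant that depends only on $K$, and we make the standing assumption
\begin{equation}\label{eq:standing}
\eps=\frac1\Lambda+\frac\Lambda{n^2}\leqslant\frac1M .
\end{equation}
It implies $M\leqslant\Lambda\leqslant n^2/M$ and $n\geqslant M$. The constants in $O(\cdot)$ and $c$ do not depend on $M$.

\subsection{Formation of stable coalitions}

\begin{lemma}\label{lem:bal}
There is a constant $K_1$, depending only on $K$, with the following property. Suppose that $G_i(C)\geqslant0$ for some $i\in C$. Unless $C=N$, suppose also that $G_h(C\cup j)\leqslant0$ for some $j\notin C$ and some $h\in C\cup j$. Then $|T_C(u_0)-a_n|\leqslant K_1$.
\end{lemma}

\begin{proof}
If $m\leqslant1$, Lemma~\ref{lem:stay} provides a coalition $D$ of $n-1$ players with $t_D\leqslant a_n+O(1)$. By Lemma~\ref{lem:anchor}(a) and \eqref{eq:T0}, $n-1=O(1+\Lambda/n)=O(1+n/M)$. This is impossible for large $M$.

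So $m\geqslant2$. Lemmas~\ref{lem:stay} and~\ref{lem:join} give $t_C\leqslant a_n+O(1)$ and $t_{C\cup j}\geqslant a_1$. Hence $T_C(u_0)\leqslant a_n+O(1)$ and $T_{C\cup j}(u_0)\geqslant a_1-O(1)$. These two quantities differ by $O(1)$, by \eqref{eq:delta}.
\end{proof}

We call $C$ \emph{balanced} if $|T_C(u_0)-a_n|\leqslant K_1$. Marginally stable coalitions are balanced. Put $\bar f=f_n'(a_n+u_0)$ and $\bar\psi=\psi_n(a_n+u_0)$.

\begin{lemma}\label{lem:local}
Let $C$ be balanced, and let $D$ differ from $C$ in at most two players.
\begin{enumerate}
\item[(a)] $k/m\asymp\Lambda/n$, \ $1/k+1/m\asymp\eps$, \ and $k\eps\asymp n/m$.
\item[(b)] $|u_D-u_0|=O(1)$ and $|t_D-a_n|=O(1)$. For $|w-u_0|=O(1)$ we have $\phi'(w)\asymp\bar fm/k$ and $E_0'(w)\asymp E_D'(w)\asymp n\bar f$.
\item[(c)] $|u_D-u_C|=O(1/m)$ and $|t_D-t_C|=O(\eps)$.
\item[(d)] If $D=C$ or $D=C\cup j$, and $i\in D$, then the term $B$ in $G_i(D)$ is $O(\bar\psi/k)$, and
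\[
G_i(D)=\int_{t_C+u_C}^{a_i+u_C}\psi_i+O(\eps\bar\psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:T0}, $k\asymp1+m\Lambda/n$. If $k\geqslant n/2$, this forces $m\Lambda/n\geqslant1$, because $n$ is large. Otherwise $m\Lambda/n\geqslant M/2$. In both cases $k\asymp m\Lambda/n$. Hence $k\asymp n\Lambda/(n+\Lambda)$ and $m\asymp n^2/(n+\Lambda)$, and the other relations follow. In particular $k$ and $m$ are large.

(b) By \eqref{eq:delta}, $|T_D-T_C|=O(\eps)$ everywhere, so Lemma~\ref{lem:anchor}(b) applies to $D$. By \eqref{eq:comp}, $\phi'\asymp n\bar f/\Lambda$, and all the $f_j'$ that occur in $E_0'$ and $E_D'$ are of order $\bar f$. Now use (a), \eqref{eq:slope} and $\Lambda\geqslant1$.

(c) In $E_D-E_C$, each common member contributes $O(\eps\bar f)$, and each of the at most two differing players contributes $O(\bar f)$. The total is $O(n\bar f/m)$. Dividing by the slope $n\bar f$ gives the first bound. The second follows from \eqref{eq:slope}.

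(d) By (b) and (c), $B=O(\bar\psi\cdot(m/k)\cdot(1/m))$. By (c), the endpoints $v$ and $y$ in \eqref{eq:G} are within $O(\eps)$ of $t_C+u_C$ and $a_i+u_C$.
\end{proof}

\begin{theorem}\label{thm:cap}
Consider a $K$-uniform game with $\eps\leqslant1/M$.
\begin{enumerate}
\item[(a)] There is a stable level of cooperation. If all players have the same cost function, every marginally stable coalition is stable.
\item[(b)] Every marginally stable coalition $C$ satisfies $k/m\asymp\Lambda/n$ and
\[
\max_{j\notin C}a_j-O(\eps)\leqslant t_C\leqslant\min_{i\in C}a_i+O(\eps).
\]
Hence its PCLE is the Nash equilibrium for weights $\min\{\alpha_i,\tau_C\}\,(1+O(\eps))$, $i\in N$.
\item[(c)] Any two marginally stable coalitions $C$ and $D$ satisfy $|t_C-t_D|=O(\eps)$ and $|u_C-u_D|=O(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:T0}, $T_{C_3}(u_0)\leqslant a_n-\log M+O(1)$. So $t_{C_3}<a_1$ by Lemma~\ref{lem:anchor}(a), and Lemma~\ref{lem:join} gives
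\begin{equation}\label{eq:C3}
G_i(C_3)>0\qquad\text{for all }i\in C_3 .
\end{equation}
The largest $k$ with $G_{n-k+1}(C_k)\geqslant0$ is a stable level.

Now let the cost function be common, so that $f_i=f$ and $\psi_i=\psi$, and let $C$ be balanced. Take two members $i,j$, or two outsiders $i,j$, with $z=a_j-a_i\geqslant0$. It suffices to show that $G_j(C\cup j)\geqslant G_i(C\cup i)$.

Let $D_i$ and $D_j$ be the coalitions that arise when $i$, respectively $j$, changes sides. They differ by an exchange of $i$ and $j$. Near $u_0$ we have $\alpha_j-\alpha_i=O(z\alpha_n)$ and $|\ell_j-\ell_i|=O(z\ell_i)$. Therefore
\[
|T_{D_j}-T_{D_i}|=O(z\eps),\qquad |E_{D_j}-E_{D_i}|=O\big(z(k\eps+1)\bar f\big).
\]
As in Lemma~\ref{lem:local}(c), $|u_{D_j}-u_{D_i}|=O(z/m)$ and $|t_{D_j}-t_{D_i}|=O(z\eps)$.

Compare \eqref{eq:G} for the two players. The terms $B$ differ through the factor $e^z$ and through one endpoint, which moves by $O(z/m)$. By Lemma~\ref{lem:local}(b) and (d), they differ by $O(z\bar\psi/k)$. The values of $v$ differ by $O(z\eps)$, and the value of $y$ is higher for $j$ by $z+O(z\eps)$. So
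\[
G_j(C\cup j)-G_i(C\cup i)\geqslant z\bar\psi\,(c-O(\eps))\geqslant0 .
\]

(b) The coalition is balanced, so Lemma~\ref{lem:local}(a) gives its size and $1/k+1/m\asymp\eps$. The upper bound on $t_C$ is Lemma~\ref{lem:stay}(a) for the marginal member. The lower bound is Lemma~\ref{lem:join} for the marginal outsider $j$ and the coalition $C\cup j$. The last statement follows from Proposition~\ref{prop:pcle}.

(c) Let $z=t_C-t_D\geqslant0$. By (b) and \eqref{eq:mono},
\[
-O(\eps)\leqslant u_D-u_C\leqslant z+O(\eps).
\]
So it is enough to bound $z$. If some member of $C$ is not in $D$, then (b) gives $z=O(\eps)$. Otherwise $C\subseteq D$ and $T_C\leqslant T_D$. Then \eqref{eq:slope} gives
\[
z\leqslant T_D(u_C)-T_D(u_D)\leqslant(1-1/K)\,z+O(\eps),
\]
and again $z=O(\eps)$.
\end{proof}

Part (b) shows that the cooperators are the highest ranked players, whatever their costs. Exceptions are confined to players whose weights are within a factor $1+O(\eps)$ of $\tau_C$.

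\subsection{The effect on effort and welfare}

Let $X^C$ be total effort in the PCLE of $C$. We measure the effect of $C$ and the dispersion within $C$ by
\[
\rho(C)=\log\frac{H'(X^C)}{H'(X^{\mathrm{NE}})}=u_C-u_0,\qquad \sigma(C)=\frac1k\sum_{i\in C}\Big(a_i-\min_{h\in C}a_h\Big).
\]
Effort falls exactly when $\rho(C)>0$. In the commons, $e^{-\rho}$ is the ratio of the remaining stock to its Nash value. In the quadratic game, $e^{2\rho}$ is the corresponding ratio of damages.

\begin{theorem}\label{thm:harm}
Let $C$ be a marginally stable coalition in a $K$-uniform game with $\eps\leqslant1/M$.
\begin{enumerate}
\item[(a)] We have $\rho(C)\geqslant\frac kn\big(c\,\sigma(C)-O(\eps)\big)$. If all weights are equal, then $|\rho(C)|=O(\eps)$.
\item[(b)] If $\sigma(C)\geqslant M\eps$, then $\rho(C)\geqslant c\,\frac kn\,\sigma(C)>0$. Total effort is strictly below its Nash level, and every outsider is strictly worse off than in the Nash equilibrium.
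\item[(c)] If in addition $\Lambda\log(\alpha_n/\alpha_1)\leqslant n/M$, then the sum of all payoffs is strictly below its Nash level.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $E_0(u_0)=E_C(u_C)=0$,
\begin{equation}\label{eq:key}
E_0(u_C)-E_0(u_0)=\sum_{i\in C}\int_{t_C+u_C}^{a_i+u_C}f_i' .
\end{equation}
By Lemma~\ref{lem:local}(b) there are numbers $\omega_i\asymp1$ with
\[
\rho(C)=\frac1n\sum_{i\in C}\omega_i\,(a_i-t_C).
\]
Both statements now follow from Theorem~\ref{thm:cap}(b).

(b) The bound follows from (a) for large $M$. At log marginal benefit $w$, outsider $j$ receives $\alpha_jH(-\phi(w))-g_j(f_j(a_j+w))$. This is strictly decreasing in $w$.

(c) Let $\chi_i$ be the effort of $i$ in the PCLE minus her Nash effort, and write $\rho=\rho(C)$. By concavity of $H$, convexity of the $g_i$ and the Nash first-order conditions, the change in the sum of payoffs is at most $e^{u_0}$ times
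\[
A_N\sum_i\chi_i-\sum_i\alpha_i\chi_i=-(A_N-\alpha_n)\,(X^{\mathrm{NE}}-X^C)+\sum_i(\alpha_n-\alpha_i)\chi_i .
\]
By Lemma~\ref{lem:local}, $X^{\mathrm{NE}}-X^C\asymp\rho\,n\bar f/\Lambda$. For outsiders $\chi_j=O(\bar f\rho)$. For members $\chi_i\leqslant O(\bar f(\rho+\eps))$, by Theorem~\ref{thm:cap}(b). Since $k\eps=O(n\rho)$ by part (b), the positive parts of the $\chi_i$ sum to $O(n\bar f\rho)$. Also $\alpha_n-\alpha_i\leqslant\alpha_n\log(\alpha_n/\alpha_1)$. The displayed expression is therefore at most
\[
\alpha_n\,n\bar f\rho\,\Big(-c\,\frac n\Lambda+O\big(\log(\alpha_n/\alpha_1)\big)\Big),
\]
which is negative for large $M$.
\end{proof}

The hypothesis of part (b) can be checked from the primitives of the game.

\begin{corollary}\label{cor:spread}
There is an $M'$, depending only on $K$, with the following property. Let $0<\theta\leqslant1$, let $\alpha_{i+1}\geqslant e^{\theta/n}\alpha_i$ for all $i<n$, and let
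\[
M'\sqrt{n/\theta}\leqslant\Lambda\leqslant\theta n^2/M' .
\]
Then a stable level exists, and every marginally stable coalition strictly lowers total effort, with
\[
\rho(C)\geqslant c\,\theta\Big(\frac{\Lambda}{n+\Lambda}\Big)^2 .
\]
\end{corollary}

\begin{proof}
For large $M'$, assumption \eqref{eq:standing} holds. We have $k/n\asymp\Lambda/(n+\Lambda)$, and so
\[
\sigma(C)\geqslant\frac{\theta(k-1)}{2n}\geqslant c\,\frac{\theta\Lambda}{n+\Lambda}.
\]
If $\Lambda\leqslant n$, then $\eps\leqslant2/\Lambda$ and $\sigma(C)\geqslant c(M')^2/\Lambda$. If $\Lambda\geqslant n$, then $\eps\leqslant2\Lambda/n^2\leqslant2\theta/M'$ and $\sigma(C)\geqslant c\theta$. In both cases Theorem~\ref{thm:harm}(b) applies.
\end{proof}

Neither bound on $\Lambda$ can be relaxed by more than a constant factor.

\begin{proposition}\label{prop:sharp}
Consider the quadratic game of Example~\ref{ex:class} with $s_i=1$ and $a_i=\theta i/n$. There is an absolute constant $M''$ such that, for $M''/n\leqslant\theta\leqslant1/M''$, some stable coalition strictly raises total effort for a value of $d$ with $\Lambda\asymp\sqrt{n/\theta}$. The same is true for a value of $d$ with $\Lambda\asymp\theta n^2$.
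\end{proposition}

\begin{proof}
The game is $3$-uniform, and $\tau_D=A_Dd/(d+A_{N\setminus D})$ increases with $D$. Let $c_1$ be a small absolute constant. Take $k$ such that $k$ and $m$ are large and
\begin{equation}\label{eq:narrow}
\theta k/n\leqslant c_1(1/k+1/m).
\end{equation}
Choose $d$ so that $\tau_{C_k}=\alpha_n$. Then $d\asymp m/k$ and $\Lambda\asymp nk/m$. So \eqref{eq:standing} holds and $C_k$ is balanced.

Apply \eqref{eq:G} to $C=C_k$ and $i=n-k+1$. By \eqref{eq:narrow}, $0<t_C-a_i=O(c_1\eps)$. By \eqref{eq:delta}, $\delta\asymp\eps$. Hence $E_{C\setminus i}(u)\leqslant-c\,k\eps\bar f$, and Lemma~\ref{lem:local} gives $\hat u-u\geqslant c/m$ and $B\geqslant c\bar\psi/k$. Therefore
\[
G_i(C)=B+\int_{a_i+u}^{a_i+\hat u}\psi_i-\int_{a_i+u}^{t_C+u}\psi_i\geqslant\bar\psi\Big(\frac ck+\frac cm-O(c_1\eps)\Big)>0
\]
for small $c_1$. So the largest level $k^*$ whose marginal member is willing to stay satisfies $k^*\geqslant k$. The coalition $C_{k^*}$ is stable by Theorem~\ref{thm:cap}(a). Its effective weight is at least $\alpha_n$, and the weights are distinct, so it strictly raises effort.

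Finally, \eqref{eq:narrow} holds for $k=\lfloor\sqrt{c_1n/\theta}\rfloor$ and for $m=\lfloor c_1/\theta\rfloor$. For large $M''$, each of these two numbers is large and at most $n/2$. They give the two stated orders of $\Lambda$.
\end{proof}

\begin{remark}
Suppose that coalitions maximise $\sum_{i\in C}\lambda_i\pi_i$, for fixed positive $\lambda_i$ whose ratios are at most $K$. This is the same as replacing $\alpha_i$ and $g_i$ by $\lambda_i\alpha_i$ and $\lambda_ig_i$. The new game is uniform with a larger constant, and it has the same Nash equilibrium and the same $\Lambda$. So, for small $\eps$, no such objective lets a stable coalition achieve $\rho(C)<-O(\eps)$.

The choice $\lambda_i=1/\alpha_i$ gives $|\rho(C)|=O(\eps)$. It is the rescaling that turns the weighted potential found by \citet{GMM} into an exact potential. The harm in Theorem~\ref{thm:harm} thus comes from the mismatch between the coalition's objective and the weights of the potential.
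\end{remark}

\subsection{Stability with transfers}

Let $\Sigma(C)=\sum_{i\in C}G_i(C)$. Under the optimal sharing rule of \citet{EF} and \citet{Weikard}, each member receives her payoff from leaving plus a positive share of $\Sigma(C)$. Accordingly, $C$ is \textbf{stable with transfers} if $\Sigma(C)\geqslant0$ and $\Sigma(C\cup j)\leqslant0$ for all $j\notin C$. Let $\bar a$ and $V(C)$ be the mean and the variance of the $a_i$ over $C$.

\begin{theorem}\label{thm:transfers}
In a $K$-uniform game with $\eps\leqslant1/M$, some coalition is stable with transfers. Every such coalition satisfies $k/m\asymp\Lambda/n$ and $|\rho(C)|=O\big(\frac kn(V(C)+\eps)\big)$. If $V(C)\geqslant M\eps$, then it strictly raises total effort, and
\[
-\rho(C)\asymp\frac kn\,V(C).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:C3}, $\Sigma(C_3)>0$. A coalition that is maximal under inclusion among those with $\Sigma\geqslant0$ is stable with transfers.

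Any coalition $C$ that is stable with transfers satisfies the hypotheses of Lemma~\ref{lem:bal}. So it is balanced, and Lemma~\ref{lem:local}(a) gives its size. Write $v=t_C+u_C$ and
\[
Q=\sum_{i\in C}\int_v^{a_i+u_C}\psi_i .
\]
By Lemma~\ref{lem:local}(d) and $k\eps\geqslant c$, both $\Sigma(C)$ and $\Sigma(C\cup j)$ equal $Q+O(k\eps\bar\psi)$. The first is non-negative and the second is non-positive. Hence $Q=O(k\eps\bar\psi)$.

Multiplying \eqref{eq:key} by $e^v$ gives
\[
e^v\big(E_0(u_C)-E_0(u_0)\big)=Q-\sum_{i\in C}\int_v^{a_i+u_C}(e^w-e^v)f_i'(w)\,dw .
\]
Whatever the sign of $a_i-t_C$, the $i$-th integral is non-negative and of order $\bar\psi(a_i-t_C)^2$. So there are numbers $\omega_i\asymp1$ with
\[
\rho(C)=-\frac1n\sum_{i\in C}\omega_i\,(a_i-t_C)^2+O\Big(\frac{k\eps}n\Big).
\]
Now $\sum_{i\in C}(a_i-t_C)^2=kV(C)+k(\bar a-t_C)^2$. Moreover $Q=\bar\psi\sum_{i\in C}\tilde\omega_i(a_i-t_C)$ for some $\tilde\omega_i\asymp1$. Split $a_i-t_C$ as $(a_i-\bar a)+(\bar a-t_C)$. The bound on $Q$ and the Cauchy--Schwarz inequality then give $|\bar a-t_C|=O(\sqrt{V(C)}+\eps)$. Both assertions follow.
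\end{proof}

The proof also explains the change of sign. Equalising marginal costs saves money for the coalition. With transfers, the stability condition $Q\approx0$ says that the saving is spent on additional effort.

\paragraph{Large populations and the commons of Section 2}

When $\Lambda$ is of order $n$, neither effect vanishes as the population grows.

\begin{corollary}\label{cor:large}
Consider a sequence of $K$-uniform games with $n\to\infty$ and with $\Lambda/n$ bounded away from $0$ and $\infty$. Suppose that the weights lie in a fixed compact subinterval of $(0,\infty)$, and that their empirical distributions converge to an atomless distribution $F$.
\begin{enumerate}
\item[(a)] There is a $\rho_0>0$ such that, for large $n$, every marginally stable coalition has $\rho(C)\geqslant\rho_0$, and every coalition that is stable with transfers has $\rho(C)\leqslant-\rho_0$.
\item[(b)] In the commons, stable coalitions exist for large $n$. Along any sequence of them,
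\[
\frac{Z_C}{Z^{\mathrm{NE}}}\longrightarrow\frac{\int\alpha^{-1}\,dF}{\int\min\{\alpha,\tau\}^{-1}\,dF}<1,
\]
where $\tau$ is the unique solution of $\ \tau\int_{\alpha<\tau}\alpha^{-1}\,dF=\int_{\alpha>\tau}\alpha\,dF$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $\eps\to0$, and coalitions of either kind have $k\geqslant\kappa n$ for a fixed $\kappa>0$. Since $F$ is atomless, there is a $z>0$ such that, for large $n$, no interval of length $z$ contains more than $\kappa n/2$ of the $a_i$. Hence $\sigma(C)\geqslant z/2$ and $V(C)\geqslant z^2/8$. Apply Theorems~\ref{thm:harm}(b) and~\ref{thm:transfers}.

(b) The cost function is common, so existence follows from Theorem~\ref{thm:cap}(a). By Theorem~\ref{thm:cap}(b), $C$ differs from $\{i:\alpha_i>\tau_C\}$ in $o(n)$ players. So by \eqref{eq:commons}, every limit point of $\tau_C$ solves the stated equation. The two sides cannot both vanish. The right side is non-increasing in $\tau$, and the left side is strictly increasing wherever it is positive. Hence the solution is unique, and $F$ puts positive mass above it. The limit of $Z_C/Z^{\mathrm{NE}}$ follows from \eqref{eq:commons}.
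\end{proof}

\begin{example}
Let $F$ be uniform on $[\frac12,\frac32]$, so that the mean weight is that of the identical users in \citet{GMM}. Then $\tau\approx0.974$. In the limit about $53\%$ of the users cooperate, and the remaining stock is about $9\%$ smaller than without cooperation.

Next let $F$ be uniform on $[\lambda,\lambda R]$ with $R>1$, and let $\lambda\to0$ in the limit formula. Then $\tau/\lambda\to1$. Almost everyone joins, and every member extracts like the user who cares least. The ratio of the stocks tends to $(\log R)/(R-1)$, which is arbitrarily small for large $R$.
\end{example}

\end{document}
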